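# Minimizers of the First Dirichlet Laplacian Eigenvalue Among Unions of Three and Four Balls in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Birgin, Fernandez, Haeser and Laurain asked how $m$ congruent balls should be placed in the plane so that their union has the least first Dirichlet eigenvalue, and obtained candidates numerically. The shape of every global minimizer is determined here for $m=3$ and $m=4$, up to one scalar parameter in each case. For three balls the centers form an equilateral triangle. For four balls the symmetry of the square is broken. The centers form a rhombus that is not a square, and three of the four circles meet at each of two points, so that the minimizer lies outside the range of the known shape derivative formula. The proofs rest on an optimality condition that holds for every $m$, including at singular configurations, and on an estimate of the force transmitted between two overlapping balls. It is also shown that the vertices of a regular $m$-gon are never optimal for $m\ge4$.

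## 1 Introduction

The Faber–Krahn inequality identifies the ball as the set of given volume with the least first Dirichlet eigenvalue. When the competitors form a finite-dimensional family, the minimizer is often much harder to find, because symmetrization leads out of the family. Polygons are the classical example. Pólya and Szegő [11] used Steiner symmetrization to prove that the equilateral triangle and the square are optimal among triangles and quadrilaterals of given area; see also [7, Chap. 3]. For more sides we refer to the work of Bogosel and Bucur [3] and to the recent preprint of Li [9], which presents a proof that the regular polygon is always optimal.

A different family was introduced by Birgin, Fernandez, Haeser and Laurain [2], who were motivated by design methods based on moving components. Their domain is a union of $m$ balls of a fixed radius in the plane, and the unknowns are the centers. They proved that a connected minimizer exists. They also computed the gradient of the eigenvalue when the circles are in general position, and used it to produce candidates for $m\le10$. The candidate for $m=3$ is an equilateral triangle, whereas for $m=4$ a rhombus performed better than the square. They expected minimizers to be simply connected, and left the optimality of the candidates as an open problem. To our knowledge, the shape of the minimizers has not been established for any $m\ge3$.

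In the present paper we prove the counterpart of the Pólya–Szegő theorem for this problem. For $m=3$ every minimizer is equilateral. For $m=4$ and unit radius, every minimizer is a rhombus with an acute angle $\theta$ and side exactly $2\cos(\theta/2)$. This relation says that each half of the rhombus has circumradius one, so that the union is about to develop two holes. No symmetry, topology or general position is assumed in either theorem. In each case one scalar remains, the side of the triangle or the angle $\theta$. We neither compute it nor prove that it is unique.

Steiner symmetrization does not preserve unions of balls, and the gradient formula of [2] does not apply at the minimizer for $m=4$. We therefore begin with a balance of forces, valid for every $m$, in which isolated uncovered points carry point masses. The main difficulty is to exclude holes. Around a hole, the moment of the transmitted force is an affine function of the base point. We show that it is nonnegative on the polygon of centers, and also that it is negative at one point of this polygon.

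Several known ideas enter the remaining steps. Comparison by reflection goes back to Alexandrov and Serrin [12]. It was used to find the sign of eigenvalue derivatives by Harrell, Kröger and Kurata [6], and to characterize stationary triangles by Fragalà and Velichkov [5]. For three balls we combine it with a nodal domain argument and with the simplest case of the Sturm–Hurwitz theorem [8]. For four balls we also cut a minimizer in two and reflect each half, in the manner of Lopes [10].

The paper is arranged as follows. Section 2 contains the main theorems and the optimality conditions. Holes are treated in Sect. 3, and the minimizers are identified in Sect. 4. Open questions are collected in the last section.

**Notation:** $B(x,r)$ is the open ball with center $x$ and radius $r$. Cartesian coordinates are written $(\xi,\eta)$, with basis $e_1,e_2$, and $(\xi,\eta)^\perp:=(-\eta,\xi)$. The first Dirichlet eigenvalue of a bounded open set $G$ is $\lambda(G)$, and $\nu$ is the outward unit normal. The Bessel functions are denoted by $J_n$, and $j_0<2.405$ is the first zero of $J_0$.

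## 2 Problem Setting and Optimality Conditions

By scaling we take the radius equal to one. Let $B_i:=B(x_i,1)$ and $\Omega:=\bigcup_{i=1}^mB_i$, and consider
$$\lambda_m:=\min\{\lambda(\Omega): x_1,\dots,x_m\in\mathbb R^2\}.\tag{1}$$
By [2, Theorem 2] the minimum is attained and minimizers are connected. Recall that $\lambda(G)>\lambda(G')$ if $G\subset G'$, the set $G'$ is connected, and $G'\setminus G$ has positive measure. Hence $\lambda_m$ is strictly decreasing in $m$, and the centers of a minimizer are distinct.

**Theorem 1** *For $m=3$, the centers of every minimizer of (1) are the vertices of an equilateral triangle with side at most $\sqrt3$.*

**Theorem 2** *For $m=4$, the centers of every minimizer of (1) are, up to a rigid motion,*
$$(\pm\sin\theta,\,0),\qquad(0,\,\pm(1+\cos\theta))$$
*for some $\theta\in(0,\pi/2)$. Thus they form a rhombus with acute angle $\theta$ and side $2\cos(\theta/2)$, and three of the circles pass through each of the points $(0,\pm\cos\theta)$.*

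In both cases the interior of $\overline\Omega$ is simply connected. We also obtain the following contrast with the problem for polygons.

**Corollary 1** *Let $m\ge3$. Problem (1) has a minimizer whose centers are the vertices of a regular $m$-gon if and only if $m=3$.*

From now on $m\ge2$, the set $\Omega$ is a minimizer, $\lambda=\lambda_m<j_0^2$, and $u>0$ is the normalized eigenfunction, extended by zero. We set
$$\mathcal E(v):=\int(|\nabla v|^2-\lambda v^2),\qquad S:=2\nabla u\otimes\nabla u-(|\nabla u|^2-\lambda u^2)I.$$
The tensor $S$ is symmetric and divergence free in $\Omega$. Minimality means that $\mathcal E(v)\ge0$ whenever $v$ belongs to $H^1_0$ of a union of $m$ unit balls.

We need two upper bounds. On a domain $\{r<\rho(\phi)\}$, the test function $J_0(j_0r/\rho(\phi))$ of [11] has Rayleigh quotient $j_0^2\int(1+\rho'^2/\rho^2)/\int\rho^2$. For $m$ equally spaced unit circles through the origin, $\rho=2\cos\phi$ on $|\phi|\le\pi/m$. This gives
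$$\lambda_m\le\frac{j_0^2\tan(\pi/m)}{2\pi/m+\sin(2\pi/m)}\quad(m\ge3),\qquad\lambda_3<\frac92,\qquad\lambda_4\le\frac{j_0^2}{1+\pi/2}<\frac94.\tag{2}$$

### 2.1 The Boundary of a Minimizer

For $z\in\partial\Omega$ let $I(z):=\{i:z\in\partial B_i\}$ and $\nu_i(z):=z-x_i$. The vectors $\nu_i(z)$, $i\in I(z)$, determine four types of boundary points.

- If they lie in an open half-plane, then near $z$ the set $\Omega$ is one ball or the union of two. The point $z$ is a smooth point or a *corner* with interior angle less than $2\pi$.
- If there are exactly two and they are opposite, $z$ is a *tangency*.
- If they lie in no closed half-plane, $z$ is an isolated point of $\mathbb R^2\setminus\Omega$, called a *puncture*.
- In the remaining case there are at least three, they lie in a closed half-plane, and two are opposite. We call $z$ a *cusp*.

**Lemma 1** *A minimizer has no cusps.*

*Proof* Let $z$ be a cusp and $\Omega^t:=\bigcup_iB(x_i,1+t)$. By scaling and minimality, $\lambda(\Omega^t)\ge\lambda/(1+t)^2$. Because of the two opposite normals, $\Omega^t$ contains $B(z,\rho)$ with $\rho=\sqrt{2t}$.

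Near $z$, the set $\Omega$ contains a sector of angle $3\pi/2$, in which $u\ge cr^{2/3}\sin(2\phi/3)$ by the maximum principle. Let $v$ solve $\Delta v+\lambda v=0$ in $B(z,\rho)$ and equal $u$ elsewhere. Then $v\ge c'\rho^{2/3}$ in $B(z,\rho/2)$, while $u$ vanishes on a segment issuing from $z$. The trace inequality on that segment gives, for small $t$,
$$\mathcal E(v)=-\mathcal E(v-u)\le-\tfrac12\int|\nabla(v-u)|^2\le-c''t^{2/3}.$$
This contradicts the lower bound for $\lambda(\Omega^t)$. □

Let $U:=\operatorname{int}\overline\Omega$, which is $\Omega$ together with its punctures, and let $\mathcal A_i:=\partial B_i\cap\partial U$. Points have zero capacity, so $u$ is also the first eigenfunction of $U$, and it is positive and analytic at the punctures.

We count a tangency as two boundary points, one for each ball. With this convention $u$ is smooth up to $\partial U$ except at the corners. At distance $r$ from a corner, a barrier in a slightly larger sector and local gradient estimates give
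$$u=O(r^\gamma),\qquad|\nabla u|=O(r^{\gamma-1})\qquad\text{for some }\gamma>\tfrac12.\tag{3}$$
These bounds justify the applications of the divergence theorem to $S$ below.

**Lemma 2** *Let $H$ be an open half-plane and $\sigma$ the reflection in $\partial H$. If $\sigma(U\cap H)\subset U$, then $u\le u\circ\sigma$ in $H$. The inclusion holds if the mirror image of every center lying in $H$ is again a center.*

*Proof* Since $\lambda(U\cap H)>\lambda$, the maximum principle applies to $u\circ\sigma-u$. For the last assertion, note that $\sigma(B_i\cap H)\subset B_i$ when $x_i\notin H$. □

### 2.2 Balance of Forces

For each puncture $z$, choose any weights $\alpha_i^z\ge0$ that vanish for $i\notin I(z)$ and satisfy
$$\sum_i\alpha_i^z=1,\qquad\sum_i\alpha_i^z\nu_i(z)=0.\tag{4}$$

**Theorem 3** *For every minimizer and every such choice of weights, there are numbers $\beta_z\ge0$ such that the measures*
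$$\mu_i:=|\nabla u|^2\,ds|_{\mathcal A_i}+\sum_z\beta_z\alpha_i^z\delta_z$$
*on $\partial B_i$ satisfy*
$$\int\nu_i\,d\mu_i=0,\qquad i=1,\dots,m.\tag{5}$$
*In particular, if $\mathcal A_i$ has positive length, then $\mu_i$ is not supported in a closed half circle.*

*Proof* For $d=(d_1,\dots,d_m)\in\mathbb R^{2m}$ set
$$F(d):=\sum_i\int_{\mathcal A_i}|\nabla u|^2d_i\cdot\nu_i,\qquad\ell_z(d):=\sum_i\alpha_i^z\,d_i\cdot\nu_i(z).$$
By Farkas' lemma it suffices to show that $F(d)\le0$ whenever $\ell_z(d)\ge0$ for all $z$. The choice $d_i=-x_i$ gives $\ell_z=1$, so by approximation we may assume that all $\ell_z(d)>0$. Let $\Omega_t:=\bigcup_iB(x_i+td_i,1)$ for small $t>0$.

First, $\Omega_t$ contains a fixed neighborhood of each puncture $z$. Indeed, since the normals at $z$ lie in no closed half-plane, an uncovered point $y$ near $z$ would satisfy $|y-z|=O(t)$. But then (4) gives
$$\sum_i\alpha_i^z|y-x_i-td_i|^2=1-2t\ell_z(d)+O(t^2)<1.$$

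Next, fix $\epsilon>0$. There is a vector field $V$, smooth up to $\partial U$ and bounded independently of $\epsilon$, such that

- $(V-d_i)\cdot\nu_i<0$ on $\mathcal A_i$, and also $V\cdot\nu_i<0$ at the copy in $\mathcal A_i$ of a tangency;
- $V=d_i-\epsilon\nu_i$ on $\mathcal A_i$ outside the $\epsilon$-neighborhood of the corners and tangencies.

A constant vector meets the first requirement near each corner and each copy of a tangency, and a partition of unity does the rest.

For small $t$ the map $\mathrm{id}+tV$ is injective on $U$ and sends $U$ into $\Omega_t$. Transporting $u$ by this map and differentiating $\mathcal E$ at $t=0$, we find
$$0\le-\int_US:DV=-\int_{\partial U}|\nabla u|^2\,V\cdot\nu.$$
Letting $\epsilon\to0$ gives $F(d)\le0$. The last assertion follows from (5) and Hopf's lemma. □

**Lemma 3** *If $m\ge3$ and all the circles of a minimizer pass through a point $z$, then $m=3$ and $z$ is a puncture.*

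*Proof* At most two unit circles pass through two given points, so no other point is a puncture. If $z$ is a puncture, choose at most three nonzero weights in (4).

If the conclusion fails, there is an index $j$ such that $\mu_j$ has no atom and $x_j-z$ lies strictly inside an angle of size at most $\pi$ formed by two other vectors $x_i-z$, $x_l-z$. A point of $\partial B_j\setminus\{z\}$ is uncovered exactly when its direction from $z$ is at least as close to $x_j-z$ as to every other $x_i-z$. These directions fill an angle in $(0,\pi/2]$. By the inscribed angle theorem, $\mu_j$ is supported on an arc of length in $(0,\pi]$, contrary to Theorem 3. □

### 2.3 The Outer Polygon

In the next lemma $\lambda=k^2$ is any number in $(0,j_0^2)$. For $f$ on the unit circle, let $\mathcal Pf$ be the solution of $\Delta v+\lambda v=0$ in the unit ball with boundary values $f$, and let $\mathcal Nf$ be its outward normal derivative. The operator $\mathcal N$ multiplies $e^{in\phi}$ by $d(|n|)$, where $d(s):=kJ_s'(k)/J_s(k)$. Outside the support of $f$ we write $\mathcal Nf=-K*f$, with $K$ even and $2\pi$-periodic.

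**Lemma 4** *(a) There is a nonzero positive measure $\varrho$ on $(0,\infty)$ such that*
$$K(\phi)=\int\cosh(\omega(\pi-\phi))\,d\varrho(\omega),\qquad0<\phi<2\pi.\tag{6}$$
*(b) Let $\lambda\le9/4$, and let $f\ge0$ be continuous and vanish on an open arc. On this arc, the inward normal derivatives $g$ of $\mathcal Pf$ and $g_0$ of the harmonic extension of $f$ satisfy $g_0\le g\le3.03\,g_0$.*

*Proof* (a) Consider $-d^2/dt^2-\lambda e^{-2t}$ on $(0,\infty)$ with the Dirichlet condition. It is nonnegative, because $J_0(ke^{-t})$ is a positive solution at energy zero. Its decaying solution at energy $-s^2$ is $J_s(ke^{-t})$, so its Weyl function at $-s^2$ equals $-d(s)$. The spectral representation of the Weyl function [13, Chap. 9] gives a positive measure $\varrho_0$ on $[0,\infty)$ with
$$d(s)-d(s')=\int\Big(\frac1{\omega^2+s'^2}-\frac1{\omega^2+s^2}\Big)d\varrho_0(\omega),\qquad s,s'>0.$$
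Since $d$ is continuous at zero, $\varrho_0$ has no atom there and the formula extends to $s'=0$. The multiplier $(\omega^2+n^2)^{-1}$ has the kernel $\cosh(\omega(\pi-\phi))/(2\omega\sinh\pi\omega)$, and constant multipliers do not contribute to $K$. This proves (6).

(b) By the maximum principle $\mathcal Pf$ increases with $\lambda$. This gives $g\ge g_0$ and reduces the upper bound to $k=3/2$. We have $d(n)=n-c_n$, where
$$c_n=\frac{kJ_{n+1}(k)}{J_n(k)}=\frac{9/4}{2n+2-c_{n+1}}.$$
Iterating the last expression from the zero sequence produces the convergent continued fraction for $c_n$ [14, Sect. 5.6]. The reciprocal of a positive concave sequence is convex. Hence all iterates are convex in $n$, and so is $c_n$. Also $c_n\to0$, $c_0=1.6351\ldots$ and $c_1=0.6239\ldots$.

The kernel of the harmonic problem is $K_0(\phi)=1/(4\pi\sin^2(\phi/2))$, and $K-K_0=\frac1{2\pi}\sum_nc_{|n|}e^{in\phi}$. Therefore
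$$\frac{K}{K_0}=1+c_0-c_1-\sum_{n\ge1}(c_{n-1}-2c_n+c_{n+1})\cos n\phi\le1+2(c_0-c_1)<3.03.\qquad\square$$

The *outer boundary* of $U$ is the boundary of the unbounded component of $\mathbb R^2\setminus U$.

**Lemma 5** *Each circle of a minimizer contributes at most one maximal arc of positive length to the outer boundary.*

*Proof* Suppose that $\partial B_i$ contributes two. A chord joining them separates $U$. Thus $U\setminus\overline{B_i}$ splits into disjoint open sets $U_1,U_2$, and each set $B_j\setminus\overline{B_i}$ lies in one of them. The trace of $u$ on $\partial B_i$ splits accordingly as $f_1+f_2$, where $f_1,f_2\ge0$ are nonzero and have disjoint supports.

Rotate the balls that meet $U_2$, together with $u|_{U_2}$, by a small angle $\phi$ about $x_i$. Define $v_\phi$ outside $B_i$ as the maximum of $u1_{U_1}$ and the rotated $u1_{U_2}$, and extend it to $B_i$ by $\mathcal P$. The minimum of these two functions vanishes on $\partial B_i$ and is supported in a set of small measure, so its energy is nonnegative. It follows that
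$$0\le\mathcal E(v_\phi)\le2\Theta(0)-2\Theta(\phi),\qquad\Theta(\phi):=\iint K(\psi'-\psi+\phi)f_1(\psi)f_2(\psi')\,d\psi\,d\psi'.$$
By (6), $\Theta$ is strictly convex near zero and cannot have a local maximum there. □

The outer boundary is therefore a closed chain of $n\le m$ arcs on distinct circles. Let $m\ge3$. Then $n\ge3$, since otherwise $\Omega$ would be a union of at most two balls. Centers of consecutive arcs are joined by Delaunay edges, which do not cross. They thus form a simple $n$-gon $Q$, the outer contour of the dual complex of the balls [4].

The region between $Q$ and the outer boundary consists of the circular sectors spanned by the arcs and the triangles $x_ivx_j$, where $v$ is the corner between consecutive arcs. In particular, $\Omega$ lies in the union of $Q$ and these $n$ balls. The sides of $Q$ are shorter than $2$, and each corner $v$ lies on the outer side of the corresponding side.

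We use the following consequence.

**(T)** *Let $x_ix_j$ be a side of $Q$ and $x_l$ a center on its inner side. If the triangle $x_ix_jx_l$ has circumradius greater than one, its angle at $x_l$ is acute.*

Indeed, otherwise the circumcenter lies on the outer side, beyond $v$. Then $x_l\in B(v,1)$, although $v\notin\Omega$.

## 3 Exclusion of Holes

A pair $ij$ is a *neck* if $|x_i-x_j|<2$ and both points of $\partial B_i\cap\partial B_j$ belong to $\partial U$. The common chord $\Sigma_{ij}$ is its *wall*. The *cell* $C_i$ is the set of points of $B_i$ whose nearest center is $x_i$.

Let $n$ be the unit vector in the direction of $x_j-x_i$. For an infinitesimal rigid motion $X$, set
$$W_{ij}(X):=\int_{\Sigma_{ij}}SX\cdot n=-W_{ji}(X).$$
Suppose that there are no punctures and that $C_i$ is bounded by $\mathcal A_i$ and walls. We have $\operatorname{div}(SX)=0$, and $X\cdot\nu_i=X(x_i)\cdot\nu_i$ on $\partial B_i$. Hence (5) gives
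$$\sum_jW_{ij}(X)=0.\tag{7}$$
We write $X_p(x):=(x-p)^\perp$ for the rotation about $p$.

### 3.1 The Moment About a Center

**Lemma 6** *Let $C_i$ be bounded by $\mathcal A_i$ and walls, one of which is $\Sigma_{ij}$. Assume that for every other wall $\Sigma_{il}$:*

*(i) the counterclockwise angle from $x_j-x_i$ to $x_l-x_i$ lies in $(0,\pi)$;*

*(ii) for each of the lines $x_ix_j$ and $x_ix_l$, the values of $u$ on the side containing this angle are at least its values at the mirror points.*

*Then $W_{ij}(X_{x_i})\ge0$. If the angles are clockwise, then $W_{ij}(X_{x_i})\le0$.*

*Proof* Use polar coordinates at $x_i$, with $x_j$ in the direction $\phi=0$. The trace of $u$ on $\partial B_i$ is $f=\sum_lf_l$, where $f_l$ is supported on the arc cut off by $\Sigma_{il}$. By (3), $f_l\in H^1$. The divergence theorem in the cap cut off by $\Sigma_{ij}$ gives
$$W_{ij}(X_{x_i})=2\int f_j'\,\mathcal Nf.$$
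The contribution of $\mathcal Nf_j$ vanishes, since $\mathcal N$ is symmetric and commutes with rotations.

For $l\ne j$, let $\theta$ be the angle in (i), and put
$$a(\omega):=\int e^{\omega s}f_j(s)\,ds,\qquad b(\omega):=\int e^{\omega s}f_l(\theta-s)\,ds,$$
with integrals over $|s|<\pi/2$. By (ii), $a(\omega)\ge a(-\omega)$ and $b(\omega)\ge b(-\omega)$ for $\omega>0$. Integration by parts and (6) yield
$$2\int f_j'\,\mathcal Nf_l=\int\omega\Big[e^{\omega(\pi-\theta)}a(\omega)b(\omega)-e^{-\omega(\pi-\theta)}a(-\omega)b(-\omega)\Big]d\varrho(\omega)\ge0.$$
If the two arcs share an endpoint, we first rotate $f_l$ slightly away from $f_j$ and then pass to the limit in $H^1$. The clockwise case is the mirror image. □

### 3.2 The Moment Transmitted by a Narrow Neck

**Lemma 7** *Let $\Sigma$ be a wall of length $2h$, where $2h^2\le1$ and $2h^2\lambda\le9/4$. Let $\eta\in(-h,h)$ be the coordinate along $\Sigma$, in either direction. Then*
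$$\int_\Sigma(2h+\eta)\,Sn\cdot n<0.\tag{8}$$

*Proof* Place $\Sigma$ on the axis $\xi=0$, so that $Sn\cdot n=u_\xi^2-u_\eta^2+\lambda u^2$. The balls $B^\pm:=B((\pm h,0),\sqrt2h)$ have $\Sigma$ as a chord, and their centers lie between those of the neck. Hence $D:=B^+\cup B^-\subset U$. After rescaling we may assume that $B^\pm$ are unit balls, $h=1/\sqrt2$ and $\lambda\le9/4$.

*Step 1: reduction to a solution that vanishes on one arc.* Let $u_e,u_o$ be the even and odd parts of $u$ in $D$ with respect to $\xi$. On $D\cap\{\xi<0\}$, solve $\Delta w+\lambda w=0$ with $w=0$ on $\Sigma$ and $w=u_e$ on the circular arc. The maximum principle gives $|u_o|\le w\le u_e$.

Extend $w$ oddly and set $v:=u_e+w$. This is a positive solution in $D$ that vanishes on the right arc
$$\Gamma:=\{(h+\cos\phi,\sin\phi):|\phi|<3\pi/4\}.$$
On $\Sigma$ we have $v=u$ and $|v_\xi|\ge|u_\xi|$, so it suffices to prove (8) for $v$. Since $v\le2u_e$, the bounds (3) hold for $v$ in $D\cap\{\xi\ge0\}$. We apply the divergence theorem there with $X=(2h+\eta,-\xi)$. The required inequality becomes
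$$\mathcal I:=\int_\Gamma g^2\,(2\cos\phi-\sin\phi)\,d\phi<0,\qquad g:=|\nabla v|.$$

*Step 2: comparison with a harmonic function.* Let $v_0$ be obtained from $v$ by harmonic replacement in $B^+$, and let $g_0:=|\nabla v_0|$ on $\Gamma$. Lemma 4(b) gives $g_0\le g\le3.03\,g_0$. Parameterize $\Gamma$ by the logarithm $t$ of the ratio of the distances to its endpoints. Then
$$\cos\phi=\frac{1-h\cosh t}{\cosh t-h},\qquad\sin\phi=\frac{h\sinh t}{\cosh t-h},\qquad\frac{d\phi}{dt}=\frac h{\cosh t-h}.$$
Let $\tau$ be the translate of $t$ for which $2\cosh t+\sinh t=\sqrt3\cosh\tau$. Set $G(\tau):=g_0\,d\phi/dt$ and $\kappa:=\sqrt{3/8}$, and define $T>0$ by $\kappa\cosh T=1$. We obtain
$$\frac h2\,\mathcal I\le3.03^2\int_{|\tau|<T}G^2(1-\kappa\cosh\tau)\,d\tau-\int_{|\tau|>T}G^2(\kappa\cosh\tau-1)\,d\tau.\tag{9}$$

The domain $D$ is a lune with angle $3\pi/2$. It is mapped conformally onto the upper half-plane so that the point $\tau$ of $\Gamma$ goes to $e^{2\tau/3}$ and $B^+$ goes to the sector $0<\arg\zeta<2\pi/3$.

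The function $v_0$ is bounded, positive and superharmonic. It is therefore the sum of a Green potential and a Poisson integral of positive measures [1]. Both measures are carried by $\{\arg\zeta\ge2\pi/3\}$. A pole at $\zeta$ contributes a positive multiple of $|e^{2\tau/3}-\zeta|^{-2}$ to the normal derivative. Consequently $G$ is an integral, with respect to a positive measure, of the functions
$$G_{s,q}(\tau)=\frac1{\cosh(2\tau/3-s)+q},\qquad s\in\mathbb R,\quad\tfrac12\le q\le1.$$

Put $C=\cosh(2\tau/3)$, $C_0=\cosh s$ and
$$Z=C^2+C_0^2+2qCC_0+q^2-1\ge(C_0+q)^2.$$
The even part of $G_{s,q}$ is $(CC_0+q)/Z$, and its odd part is $\sinh(2\tau/3)\sinh s/Z$. Moreover,
$$(CC_0+q)(C+q)(C_0+q)-(1+q)Z=(C-1)(C_0-1)\big[CC_0+(1+q)(C+C_0)+1+q-q^2\big]\ge0.$$
Since $G_{s,q}(0)=1/(C_0+q)$ and $q\ge1/2$, these formulas give the following bounds for each $G_{s,q}$. Being linear, the bounds pass to the even and odd parts $G_e,G_o$ of $G$:
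$$\frac{3\,G(0)}{2C+1}\le G_e(\tau)\le C\,G(0),\qquad|G_o(\tau)|\le|\sinh(2\tau/3)|\,G(0).$$

*Step 3: evaluation.* The weights in (9) are even, so $G^2$ may be replaced by $G_e^2+G_o^2$. Thus $\frac h2\mathcal I\le G(0)^2(3.03^2N-P)$, where
$$N=\int_{-T}^T\cosh\tfrac{4\tau}3\,(1-\kappa\cosh\tau)\,d\tau,\qquad P=\int_{|\tau|>T}\frac{9(\kappa\cosh\tau-1)}{(2\cosh\frac{2\tau}3+1)^2}\,d\tau.$$
With $e^T=\sqrt{8/3}+\sqrt{5/3}$, we find
$$N=\tfrac32\sinh\tfrac{4T}3-\kappa\Big(\tfrac37\sinh\tfrac{7T}3+3\sinh\tfrac T3\Big)=0.6918\ldots.$$

The integrand of $P$ is negative for $|\tau|<T$, so $P$ exceeds its integral over $\mathbb R$. To compute the latter, differentiate in $b$ the residue formula
$$\int_{\mathbb R}\frac{\cosh ax}{\cosh x+\cos b}\,dx=\frac{2\pi\sin ab}{\sin a\pi\,\sin b},\qquad|a|<1,$$
and continue analytically to $|a|<2$. At $b=\pi/3$ this gives
$$\int_{\mathbb R}\frac{\cosh(3x/2)\,dx}{(\cosh x+\frac12)^2}=\frac{8\pi}{3\sqrt3},\qquad\int_{\mathbb R}\frac{dx}{(\cosh x+\frac12)^2}=\frac83-\frac{8\pi}{9\sqrt3}.$$
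Hence
$$P>\frac{9\pi}{2\sqrt2}+\sqrt3\,\pi-9=6.437\ldots,\qquad3.03^2N<6.36.$$
As $G(0)>0$, we conclude that $\mathcal I<0$. □

### 3.3 Two Impossible Configurations

**Lemma 8** *There is no minimizer with $m\in\{3,4\}$ that has no punctures, has a convex $m$-gon as its outer polygon $Q$, and satisfies one of the following.*

*(a) Every side of $Q$ is a neck whose wall has its inner endpoint in $Q$, and each cell $C_i$ is bounded by $\mathcal A_i$ and two of these walls.*

*(b) $m=4$, the configuration is symmetric about the diagonal $x_1x_3$, this diagonal is shorter than $2$, and the triangle $x_1x_2x_3$ is acute with circumradius greater than one.*

*Proof* In case (b) the two circumcenters are the only Voronoi vertices, and they lie inside their triangles and outside $\overline\Omega$. Hence the four sides and the diagonal are necks, their walls separate the cells, and the inner endpoints of the walls lie in $Q$.

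In both cases let $L$ be the length of a longest side of $Q$. Let $2h$ be the length of its wall and $w$ the inner endpoint. The point $w\in Q$ has distance at least one from all the vertices, and some side subtends an angle at least $2\pi/m$ at $w$. Therefore $L\ge2\sin(\pi/m)$, that is, $h\le\cos(\pi/m)$. By (2), Lemma 7 applies to this wall.

Any segment of length at most $L$ joining two centers has distance at least $\sqrt{1-L^2/4}=h$ from $w$. Prolong the wall by the length $h$ beyond $w$, and call the endpoint $p$. Then $p\in Q$, and $X_p=(2h+\eta)n$ on the wall when the side is oriented counterclockwise.

(a) Number the vertices counterclockwise. By (7), the affine function $M(y):=W_{i,i+1}(X_y)$ does not depend on $i$. Since $Q$ is convex, Lemma 2 verifies hypothesis (ii) of Lemma 6. Thus $M\ge0$ at all the vertices, and hence on $Q$. Lemma 7 gives $M(p)<0$, a contradiction.

(b) Let $x_3-x_1$ point in the direction $e_1$, with $x_2$ above the diagonal. By symmetry we may choose the longest side to contain $x_2$. By (7),
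$$M(y):=W_{32}(X_y)=W_{21}(X_y),$$
and again $M(p)<0$. Since $u$ is even with respect to the diagonal, Lemmas 2 and 6 give $M\ge0$ at $x_1,x_2,x_3$, and hence on the upper triangle. If $|x_1-x_3|\le L$, then $p$ lies in this triangle, a contradiction.

Otherwise Lemma 7 also applies to $\Sigma_{13}$. Adding (8) for the two directions of $\eta$ gives $W_{13}(e_1)<0$. By symmetry and (7) for $C_3$, we have $2W_{32}(e_1)=W_{13}(e_1)$. Therefore
$$M(y-se_2)=M(y)-sW_{32}(e_1)\ge M(y)\qquad\text{for }s\ge0.$$
The lower triangle is acute, so it lies vertically below the diagonal. Thus $M\ge0$ on all of $Q$, again a contradiction. □

## 4 The Minimizers

### 4.1 Three Balls

*Proof of Theorem 1* The polygon $Q$ is the triangle of the centers. Let $R$ be its circumradius. If $R>1$, then $Q$ is acute by (T), and we are in case (a) of Lemma 8. Hence $R\le1$, and $U$ is a Jordan domain bounded by three arcs. It remains to show that $Q$ is equilateral.

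Suppose it is not. We may then take $x_1=(-a,0)$, $x_2=(a,0)$ and $x_3=(c,b)$ with $a,b,c>0$. Let $z$ and $z'$ be the upper and lower points of $\partial B_1\cap\partial B_2$, so that $z'$ is a corner. If $R<1$, then $z\in B_3$. If $R=1$, then $z$ is a puncture by Lemma 3, and the horizontal component of (4) gives
$$a(\alpha_1^z-\alpha_2^z)=c\,\alpha_3^z>0.\tag{10}$$
In either case $U$ meets the vertical axis in a single segment $\Sigma$.

Let $\sigma$ be the reflection in that axis, $\bar u:=u\circ\sigma$ and $D:=\sigma(U\cap\{\xi<0\})$. By Lemma 2, $D\subset U$ and $\bar u\le u$ in $D$. Since $c>0$, the arc $\sigma\mathcal A_1$ contains $\mathcal A_2$ and extends beyond it. Starting from $z'$, the boundary of the Jordan domain $D$ consists of $\mathcal A_2$, then a curve $\Gamma$ on which $\bar u=0$, and then $\Sigma$.

We claim that
$$\chi:=|\nabla u|/|\nabla\bar u|\ge1$$
is nondecreasing along $\mathcal A_2$, starting from $z'$. Otherwise there are points $y_1,y_2$, in this order, and $\gamma>1$ with $\chi(y_1)>\gamma>\chi(y_2)$. The function $w=u-\gamma\bar u$ is positive in $D$ near $y_1$ and negative near $y_2$. It vanishes on $\mathcal A_2$, is nonnegative on $\Gamma$, and is nonpositive on $\Sigma$.

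Since $\lambda(D)>\lambda$, the function $w$ cannot vanish on the whole boundary of one of its nodal domains. So there is a path in $\{w>0\}$ from $y_1$ to $\Gamma$, and a path in $\{w<0\}$ from $y_2$ to $\Sigma$. Their endpoints alternate on $\partial D$, so the paths meet. This contradiction proves the claim.

Now choose $\gamma>0$ so that the signed measure $\mu:=\mu_2-\gamma^2\sigma_\#\mu_1$ on $\partial B_2$ has total mass zero. By (5), $\mu$ annihilates all affine functions. Going around $\partial B_2$ from $z$, we meet in turn:

1. a possible atom at $z$;
2. the arc inside $B_1$, which carries no mass;
3. the arc $\mathcal A_2$, where the density has the sign of $\chi-\gamma$;
4. the arc $\sigma\mathcal A_1\setminus\mathcal A_2$, where the density is negative;
5. a final arc with no mass.

There is a closed arc $J$, possibly a point, such that $\mu\ge0$ on $J$ and $\mu\le0$ outside $J$. If $\gamma\ge1$, the atom is nonpositive by (10), and $J$ is a terminal part of $\mathcal A_2$. If $\gamma<1$, we take $J=\mathcal A_2$, extended back to $z$ if the atom is positive.

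Choose a nonzero affine function that is nonnegative on $J$ and nonpositive on the rest of the circle. Its integral with respect to $\mu$ is strictly positive, because of item 4. This is a contradiction. □

### 4.2 Four Balls

A closed unit ball meets another unit circle in an arc shorter than $\pi$. We repeatedly use the consequence that, if two points of $\partial B_i$ lie in $\overline{B_j}$, the open minor arc between them lies in $B_j$.

*Proof of Theorem 2*

*Step 1: $Q$ is a quadrilateral.* Suppose that $Q$ is the triangle $x_1x_2x_3$. The set $Q\setminus(B_1\cup B_2\cup B_3)$ lies in the medial triangle, whose sides are shorter than one. Move $x_4$ to the midpoint of a side of $Q$. The new union contains $\Omega$ and also a neighborhood of the corner belonging to that side. This contradicts minimality.

Choose a diagonal inside $Q$ for which the two opposite angles of $Q$ have sum at most $\pi$. We may assume that its endpoints are $x_1=(-a,0)$ and $x_3=(a,0)$, that $x_2=(c,b)$ with $b>0$, and that $x_4$ lies below the horizontal axis.

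Let $o_2,o_4$ be the circumcenters of the upper and lower triangles, and $R_2,R_4$ their circumradii. By the choice of the diagonal, $o_4$ is not above $o_2$. A point of the vertical axis is closer to $x_2$ than to $x_1$ exactly when it lies above $o_2$, and closer to $x_4$ than to $x_1$ exactly when it lies below $o_4$.

*Step 2: the segment $E=[o_4,o_2]$ meets $B_1$.* Suppose not. Then $E\cap\Omega=\emptyset$ and $R_2,R_4\ge1$. If $R_2>1$, the angles of the upper triangle at $x_1$ and $x_3$ are acute by (T).

If $R_2=1$, then $o_4\ne o_2$ by Lemma 3. The point $o_2$ is not the origin, since it would be a cusp. It is not above the origin, since $E$ would enter $B_1$. Thus the angle at $x_2$ is obtuse, $o_2$ is not a puncture, and the other two angles are again acute.

The same holds for the lower triangle, so $Q$ is convex and there are no punctures. The Voronoi diagram consists of $E$ and four rays. Each ray starts outside $\Omega$, on the inner side of a side of $Q$, and therefore contains the whole common chord of the two corresponding circles.

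The inner endpoints of these chords are joined to $E$ outside $\Omega$. One of the two triangles is not obtuse, so $E$ meets $Q$. Since $\partial Q\subset\Omega$, these endpoints lie in $Q$. This is case (a) of Lemma 8, which is impossible.

Consequently $a<1$. With $h:=\sqrt{1-a^2}$, $z:=(0,h)$ and $z':=(0,-h)$, we have
$$z'\notin\overline{B_2},\qquad z\notin\overline{B_4},\qquad\text{and}\qquad z\in\overline{B_2}\ \text{ if }R_2\le1.\tag{11}$$

*Step 3: $B_2\cap\{\eta\le0\}\subset B_1\cup B_3$.* If $|c|>a$, then $R_2\le1$ by (T), and (11) gives $|c|\le1$. So in all cases $|c|<a+1$.

Suppose that $(a+1,0)\in B_2$. Then $c>a$, so the upper triangle is obtuse and $z\in\overline{B_2}$. Hence the upper half of $\partial B_3$, except possibly $z$, lies in $B_1\cup B_2$. The point $z$ is not a puncture, since the triangle is obtuse and $z\notin\overline{B_4}$. So $\mu_3$ is supported in the lower half circle, contrary to Theorem 3. In the same way, $(-a-1,0)\notin B_2$.

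It follows that the section of $B_2$ by the horizontal axis lies in $B_1\cup B_3$. The arc $B_2\cap\partial B_3$ has its midpoint in the upper half-plane and contains neither $z'$ nor $(a+1,0)$. It therefore misses the lower arc between these points. The same is true on $\partial B_1$. Thus the convex set $B_2\cap\{\eta\le0\}$ does not meet $\partial(B_1\cup B_3)$, which proves the inclusion. Likewise, $B_4\cap\{\eta\ge0\}\subset B_1\cup B_3$.

*Step 4: $x_4=(c,-b)$.* Let $u^\pm(\xi,\eta):=u(\xi,\pm|\eta|)$. By Step 3, $u^+\in H_0^1(\Omega^+)$, where $\Omega^+$ is the union of $B_1,B_2,B_3$ and the mirror image of $B_2$. The function $u^-$ is similarly admissible for a union of four balls. Hence $\mathcal E(u^\pm)\ge0$, and these two energies have sum $2\mathcal E(u)=0$. Thus $u^+$ is a first eigenfunction of $\Omega^+$ with eigenvalue $\lambda$.

By analyticity, $u=u^+$ in the component $G$ of $\Omega\cap\Omega^+$ that contains $B_1$. This function vanishes on $\partial G$ except at finitely many points, so $\lambda(G)=\lambda$. By strict monotonicity, $G$ has full measure in both $\Omega$ and $\Omega^+$. Therefore $U$ is symmetric about the horizontal axis. Every ball contributes a boundary arc, so the set of centers is symmetric too.

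*Step 5: the upper triangle is acute and $R_2=1$.* By Step 4 the angle at $x_2$ is at most $\pi/2$. If $R_2>1$, this angle is acute because $a<1$, and the other two are acute by (T). This is case (b) of Lemma 8. Hence $R_2\le1$.

We may assume that $c\ge0$. Then
$$|x_2-x_3|^2\le|x_2-x_3|\,|x_2-x_1|=2R_2b\le2b,$$
which says that $(a,1)\in\overline{B_2}$. By (11) and symmetry, the open left half of $\partial B_3$ lies in $\Omega$, except possibly for $z$ and $z'$. Theorem 3 forces $\mu_3$ to have an atom at one of these points. By symmetry both are punctures, which proves the assertion.

*Step 6: $c=0$.* Suppose that $c>0$. By Step 5, $c<a$ and $x_2=(c,h+s)$, where $s:=\sqrt{1-c^2}>h$. The endpoints of $\mathcal A_2$ are
$$x_1+x_2-z=(c-a,s),\qquad x_3+x_2-z=(c+a,s).$$
So $\mathcal A_2$ is symmetric under the reflection $\sigma$ in the line $\xi=c$. We check on horizontal sections that $\sigma(U\cap\{\xi>c\})\subset U$. It suffices to consider $\eta\ge0$.

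For $h<\eta<s$, the gap between $B_1$ and $B_3$ lies in the triangle with vertices $z$ and $(\pm(a-c),s)$. These vertices belong to $\overline{B_2}$, so the gap is covered. Moreover, $B_2\cap\{\eta<s\}$ lies in $|\xi-c|<a$. Hence for $0\le\eta<s$ the section of $U$ is the interval $|\xi|<a+\sqrt{1-\eta^2}$, whose midpoint is to the left of $c$.

The cap $B_3\cap\{\eta\ge s\}$ lies in $B_2$, because the endpoints $(a\pm c,s)$ of its base belong to $\overline{B_2}$. So for $\eta\ge s$ the part of the section in $\{\xi>c\}$ lies in $B_2$, which is invariant under $\sigma$. This proves the inclusion.

By Lemma 2, $u\le u\circ\sigma$ in the connected set $U\cap\{\xi>c\}$. The inequality is strict, since it is strict near $(a+1,0)$. By Hopf's lemma, $|\nabla u|$ is larger on the left half of $\mathcal A_2$ than at the mirror points. Thus
$$\int_{\mathcal A_2}|\nabla u|^2\,\nu_2\cdot e_1<0.$$
The atom at $z$ has $\nu_2(z)\cdot e_1=-c<0$. This contradicts (5) for $i=2$.

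Hence $x_2=(0,1+h)$, and the theorem follows with $a=\sin\theta$. □

*Remark 1* The numerical candidate of [2] has $\theta\approx1.3509$ and side $1.5408$, while $2\cos(\theta/2)\approx1.561$. It lies close to the family in Theorem 2, on the nonsingular side. The true minimizers violate the general position condition [2, Assumption 1].

### 4.3 Regular Polygons

*Proof of Corollary 1* The case $m=3$ is Theorem 1. Let $m\ge4$, and suppose that the centers of a minimizer form a regular $m$-gon with circumradius $R$. Lemma 3 excludes $R=1$, and in the other cases there are no punctures.

If $R<1$, each $\mathcal A_i$ is an arc of length $2\pi/m+2\arcsin(R\sin(\pi/m))<\pi$, contrary to Theorem 3.

If $R>1$, connectedness shows that the sides are necks. By symmetry the normal derivative of $u$ vanishes on each wall. A wall is shorter than $2$, and $\lambda<9/4<\pi^2/4$ by (2). The one-dimensional Poincaré inequality therefore gives $\int_{\Sigma_{ij}}Sn=-Fn$, with the same $F>0$ for all walls. The two wall normals of a cell are not opposite, so (7) fails for some constant field $X$. □

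## 5 Conclusions and Future Works

For three and four balls in the plane, problem (1) is now reduced to the minimization of a function of one variable. Unlike the problem for polygons, it loses the symmetry of the regular polygon already at $m=4$. It remains to decide whether the optimal side and the optimal angle are unique. For $m=3$ we have also not proved that the side is strictly less than $\sqrt3$, although the value $1.5015$ computed in [2] indicates that it is.

Theorem 3 and Lemma 5 hold for every $m$, and they suggest a change in the numerical approach. At the minimizer for $m=4$ the boundary forces do not balance without the point masses. It is therefore natural to impose bounds on the circumradii of acute Delaunay triangles as constraints, with the numbers $\beta_z$ as multipliers.

The irregular candidate found in [2] for $m=5$ points in the same direction: its centers form three triangles whose circumradii all lie between $0.99$ and $1$. We expect these circumradii to equal one at the minimizer. A proof would require an extension of Lemma 8, and the absence of holes for $m\ge5$ is not established here.
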